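# Worst-Case Bounds for the Two-Pipe Polyhedron in the Optimisation of Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Möller generate cutting planes for gas networks from the vertices of a polytope that links the triangulations of two consecutive pipes. This paper shows that, in the worst case, their approach leaves little room for improvement. With $n$ grid points, every linear extended formulation may need $\Omega(n^2)$ inequalities, and the maximal number of facets is $n^{(1/2+o(1))n}$. Deciding whether a violated cut exists is strongly polynomially equivalent to general LP feasibility. These statements hold with and without the flow equation. For integer data up to $M$, with $M$ superpolynomial in $n$, the worst facet coefficient is $M^{(1+o(1))n}$ without the flow equation and $M^{(2+o(1))n}$ with it.

**Keywords:** Mixed Integer Programming, Cutting Planes, Gas Optimisation, Piecewise Linear Functions, Extended Formulations

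## 1 Introduction

Gas loses pressure on its way through a pipe, and the loss depends nonlinearly on the inlet pressure and the flow. A mixed integer model replaces this function by a piecewise linear one on a triangulation. Where two pipes meet, their triangulations are linked by a pressure equation and, if desired, by Kirchhoff's flow equation. Martin and Möller [1], see also [2], list the vertices of the resulting polytope and find cuts by solving a linear program over this list. For the pressure equation and triangulations with $n_1$ and $n_2$ triangles, they bound the number of vertices by $9n_1n_2$.

They take this route because they could not describe the facets. One of their examples has 32 variables, 10492 facets and a coefficient 50640. They also observe, without a general proof, that the flow equation makes the coefficients worse. In this paper we show that these difficulties belong to the polytope itself:

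- The order $n_1n_2$ cannot be improved by any linear extended formulation (Theorem 4).
- The worst-case number of facets has the largest exponent that the Upper Bound Theorem permits (Theorem 6).
- For large integer data, the flow equation essentially squares the worst-case coefficient (Theorem 8).
- The separation problem contains every linear feasibility problem. Box-constrained systems with coefficients $0,\pm1$ already occur on regular instances of linear size, where they are encoded solely in the point to be separated (Theorem 11 and Corollary 16).

The triangle conditions generalise the special ordered sets of [3]. A single piecewise linear function has small convex hull formulations [4], and univariate functions of a common variable can be treated together by merging their breakpoints [5]. We know of no earlier asymptotic lower bounds for the polytope of [1]. We use the fooling set method [6], [7] and the Upper Bound Theorem [8]. The closest relatives of Theorem 11 are the universality theorems for three-way transportation polytopes [9] and local marginal polytopes [10]. Our graph construction resembles the encoding of linear equations by plane trusses in [11].

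## 2 The Polyhedron

Pipe 1 enters a node and pipe 2 leaves it. An *instance* consists, for $k=1,2$, of a set $\Lambda^k$ of grid points $(p_j,q_j)$ and a triangulation of a polygon with vertex set $\Lambda^k$. Here $p$ is the pressure at the node and $q$ is the flow. We put $n=|\Lambda^1|+|\Lambda^2|$. The numbers of triangles satisfy $n_k\le 2|\Lambda^k|$.

Let $P_1$, called $P_\Delta$ in [1], be the set of all $\lambda=(\lambda^1,\lambda^2)\ge0$ such that each $\lambda^k$ is supported on one triangle and

$$\sum_{j\in\Lambda^1}\lambda^1_j=\sum_{j\in\Lambda^2}\lambda^2_j=1,\qquad \sum_{j\in\Lambda^1}p_j\lambda^1_j=\sum_{j\in\Lambda^2}p_j\lambda^2_j .$$

The set $P_2\subseteq P_1$ is obtained by adding the flow equation $\sum q_j\lambda^1_j=\sum q_j\lambda^2_j$. We study the polytopes $Q_\nu=\operatorname{conv}P_\nu$, where $\nu\in\{1,2\}$ counts the linking equations. They do not change when the pressure scale or the flow scale is shifted or stretched.

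By [1, Algorithm 2 and Theorem 5], a vertex is the unique solution of the $2+\nu$ equations on its support. Hence it has at most $2+\nu$ nonzero entries, and there are at most $2^6n_1n_2\le64n^2$ vertices.

### Notation

We write $t_+=\max(t,0)$. Since the entries of $\lambda^1$ sum to one, every linear inequality can be written as

$$s(\lambda):=\sum_{j\in\Lambda^2}h_j\lambda^2_j-\sum_{j\in\Lambda^1}g_j\lambda^1_j\ \ge\ 0.\tag{1}$$

We call $s$ the *slack* and extend $g$ and $h$ affinely to the triangles. A point $z$ lying in both polygons gives, by its barycentric coordinates, a point $\lambda(z)\in P_2$ with slack $h(z)-g(z)$.

In our examples the grid points of pipe 1 lie on lines $q=\text{const}$. The points on one line are joined by edges and form a *column*, and every triangle lies between two consecutive columns. Triangles that we do not specify are arbitrary. A *column function* is a continuous function of $p$ that is affine on each edge of the column.

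Pipe 2 will be a *ladder*. It consists of parallel edges, the *rungs*, which run from flow $0$ to a flow $\bar q$, with two triangles between consecutive rungs. All columns have flows in $[0,\bar q]$. Unless stated otherwise, each rung has constant pressure and is named by this pressure.

**Remark 1** *All these examples are compatible with the pressure loss law $p_{out}^2=p_{in}^2-\mathrm{ff}\,q|q|$ of [1]. Shift the pressures to be positive and put $p_{in}=\sqrt{p^2+\mathrm{ff}\,q^2}$ at the grid points of pipe 1. This preserves the order within each column, so the same triangles form a triangulation in the $(p_{in},q)$-plane.*

We will often *switch off* a set $J$ of grid points. A point of $P_\nu$ is then called *active* if $\lambda_J=0$.

**Lemma 2** *Let $s\ge0$ on all active points of $P_\nu$.*

*(a) Some inequality valid for $Q_\nu$ has slack $s$ on all active points.*

*(b) If $s$ vanishes at some active point and is positive at an active point $w$, then some facet of $Q_\nu$ contains all active points of slack zero but not $w$.*

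**Proof 3** The finitely many vertices of $Q_\nu$ lie in $P_\nu$. Adding a large multiple of $\sum_{j\in J}\lambda_j$ to $s$ therefore gives (a). In case (b) this inequality defines a nonempty face that misses $w$, and such a face is the intersection of the facets containing it. ∎

## 3 The Problem

One could hope to replace the vertex list by a smaller formulation, by a manageable list of facets, or by a separation routine that is simpler than linear programming. We examine these possibilities in turn.

### 3.1 The vertices and the size of formulations

The *extension complexity* $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. It is at most the number of vertices. We use the fooling set bound [6], [7]: if $\dim Q\ge1$, and valid inequalities $s_1,\dots,s_f\ge0$ and points $w_1,\dots,w_f\in Q$ satisfy

$$s_i(w_i)>0,\qquad s_i(w_j)\,s_j(w_i)=0\quad(i\ne j),$$

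then $\operatorname{xc}(Q)\ge f$.

Let $R$ be the number of pairs $(t,e)$ in which $e$ is an edge of one pipe, $t$ is the pressure of some grid point of the other pipe, and $t$ is attained on $e$.

**Theorem 4** *(a) If $\dim Q_1\ge1$ and every grid point lies on at most $\delta$ edges, then*

$$\frac{R}{4\delta^2}\le\operatorname{xc}(Q_1)\le2R+n .$$

*If moreover the pressures within each pipe are pairwise distinct, then $Q_1$ has at most $4\delta^2\operatorname{xc}(Q_1)$ vertices.*

*(b) For $k,m\ge1$ and the grids $\Lambda^1=\{0,k\}\times\{0,\dots,2m\}$ and $\Lambda^2=\{0,\dots,k\}\times\{0,2m\}$, we have $\operatorname{xc}(Q_\nu)>n_1n_2/8$ for $\nu=1,2$.*

**Proof 5** (a) By symmetry, assume that at least $R/2$ pairs have their edge in pipe 1. Say that two edges conflict if they share an end or have adjacent ends. Each edge conflicts with fewer than $2\delta^2$ others. Greedy colouring thus gives a conflict-free set $E$ of edges of pipe 1 that accounts for at least $R/(4\delta^2)$ pairs. Switch off all grid points of pipe 1 outside $E$. For an active point, $\lambda^1$ is then supported on a single edge of $E$.

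Let $\varepsilon>0$ be smaller than every positive difference of pressures. For a pair $(t,e)$ with $e\in E$, define $s_{t,e}$ by

$$h_j=(p_j-t+\varepsilon)_+,\qquad g=0\text{ on }e,\qquad g=p-t+\varepsilon\text{ on the other edges of }E .$$

By convexity, $h\ge(p-t+\varepsilon)_+$ on the whole polygon of pipe 2. So $s_{t,e}\ge0$ on active points, and Lemma 2(a) applies.

Let $w_{t,e}\in P_1$ consist of a point of $e$ and a grid point of pipe 2, both of pressure $t$. Then

$$s_{t,e}(w_{t',e'})=\begin{cases}(t'-t+\varepsilon)_+&\text{if }e=e',\\ (t-t'-\varepsilon)_+&\text{if }e\ne e'.\end{cases}$$

In particular $s_{t,e}(w_{t,e})=\varepsilon$. Take two different pairs with $t\le t'$. If $e\ne e'$, then $s_{t,e}(w_{t',e'})=0$. If $e=e'$, then $t<t'$ and $s_{t',e}(w_{t,e})=0$. This proves the lower bound.

For the upper bound, fix a pipe and one of its pressure values $t$. Let $G_t$ consist of the unit vectors of its grid points of pressure $t$. Let $E_t$ consist of the barycentric vectors of the endpoints of the sets $e\cap\{p=t\}$, where $e$ runs over the edges of the other pipe. The products $\operatorname{conv}G_t\times\operatorname{conv}E_t$ lie in $Q_1$. They contain all vertices, since a vertex has at most three nonzero entries.

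Their convex hull is described by one nonnegative weight for each element of each $G_t$ and $E_t$. We require $G_t$ and $E_t$ to carry the same total weight, and these totals to sum to one. This uses at most $2R+n$ inequalities.

Finally, if the pressures within each pipe are distinct, a pair $(t,e)$ determines at most one vertex. So there are at most $R$ vertices.

(b) Take for $E$ the $m+1$ columns of even flow, and put $w_{t,e}=\lambda(z)\in P_2$, where $z$ is the crossing of $e$ with rung $t$. The slacks are as above, and the inequalities are valid for both polytopes. The fooling set has size $(k+1)(m+1)$, while $n_1n_2=8km$. ∎

For $k=m$ this fooling set has size $\Omega(n^2)$. It thus reaches the order of the general limit $(\dim Q+1)^2$ for fooling sets [7, Lemma 5.7].

### 3.2 The number of facets

Let $F_\nu(n)$ be the maximal number of facets of $Q_\nu$ over all instances with at most $n$ grid points. The idea of the lower bound is to spend a few columns on forcing $h$ to be a parabola. Every further column then selects a chord of this parabola.

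**Theorem 6** *There are constants $c_0,C_0>0$ such that, for $\nu=1,2$ and large $n$,*

$$\left(\frac{c_0\,n}{\log^2n}\right)^{n/2}\le F_\nu(n)\le(C_0\,n)^{n/2}.$$

*The lower bound is attained with integer data in $[0,n]$.*

**Proof 7** A $d$-dimensional polytope with $V$ vertices has at most $2\binom{V}{\lfloor d/2\rfloor}$ facets [8]. With $V\le64n^2$ and $d\le n$ this gives the upper bound.

*1) The instance.* Put $k=\lfloor n/\log n\rfloor$ and $L=\lceil\log n\rceil$. Pipe 2 has the rungs $0,\frac12,1,\dots,k+1$. All except $1,2,\dots,k$ are switched off. Pipe 1 has columns at the flows $0,1,2,\dots$, arranged in groups. Consecutive groups are separated by a switched-off column with pressures $\{0,k+1\}$. There are two kinds of groups.

- For each $i=2,\dots,k-2$ there are two groups that consist of one column with pressures $\{0,i+\frac12,k+1\}$.
- There are $B$ *blocks* of $L$ columns with pressures $\{0,k+1\}$. Inside a block, a diagonal joins the point of pressure $k+1$ in each column to the point of pressure $0$ in the next.

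This uses $O(k)+2(L+1)B$ grid points, so we can take $BL=n/2-O(n/\log n)$. After doubling the pressures, all data are integers in $[0,n]$.

*2) The inequalities.* The function $\ell_v(p)=p^2-(p-v)(p-v-1)$ is affine. For integers $p$ and $v$ we have $\ell_v(p)\le p^2$, with equality exactly for $p\in\{v,v+1\}$.

Put $h=i^2$ on rung $i$, for $i=1,\dots,k$. On a column with middle point $i+\frac12$ put $g=\max(\ell_{i-1},\ell_{i+1})$. This is a column function because the two lines cross at $i+\frac12$. For each block column $c$ choose $v_c\in\{1,\dots,k-1\}$, nondecreasing within each block, and put $g=\ell_{v_c}$.

Since $\ell_v(0)=-v(v+1)$ decreases in $v$, we have $g\le\ell_{v_c}$ on the diagonal between columns $c$ and $c+1$ of a block. So $g\le p^2$ holds at integer pressures on all edges of a block, and hence on all its triangles. Thus $s\ge0$ on the active points of $P_1$, and so on those of $P_2$.

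Apply Lemma 2(b), taking for $w$ a crossing of a block column with a rung in $\{1,\dots,k\}$ at which the slack is positive. Let $(g',h')$ define the resulting facet.

*3) Counting.* On a column with middle point $i+\frac12$ and flow $q$, we have $g'=h'$ at the rungs $i-1,\dots,i+2$. Continuity of $g'$ at the middle point gives

$$h'(i-1,q)-3h'(i,q)+3h'(i+1,q)-h'(i+2,q)=0 .$$

The left side is affine in $q$ and vanishes for two flows, so it vanishes for all $q$. Hence $i\mapsto h'(i,q)$ is a polynomial of degree at most two on $\{1,\dots,k\}$, and its coefficient $a(q)$ of $i^2$ is affine in $q$. The slack of the facet at the crossing of rung $i$ with block column $c$ is therefore

$$a(q_c)(i-v_c)(i-v_c-1).$$

The facet misses $w$, so $a$ is not identically zero. The facet thus determines $v_c$ on all block columns except at most one, on which it contains all $k$ crossings. Each facet arises from at most $k$ choices of the $v_c$, and the number of facets is at least

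$$\frac1k\binom{k+L-2}{L}^{B}\ge\frac1k\left(\frac{k-1}{L}\right)^{BL}\ge\left(\frac{c_0\,n}{\log^2n}\right)^{n/2}.\qquad∎$$

### 3.3 The coefficients of the facets

For integer data, the *height* of a facet is the least possible value of $\max_j\{|g_j|,|h_j|\}$ among the integer inequalities (1) that define it. Allowing a right-hand side changes this by a factor of at most two. Let $H_\nu(n,M)$ be the largest height over all instances with at most $n$ grid points and integer data in $[0,M]$.

We let $g$ oscillate along a path through pipe 1, so that nearly every grid point multiplies the amplitude. The flow equation allows us to tilt the rungs, which gives a much finer resolution.

**Theorem 8** *There is a constant $C_1$ such that, for $\nu=1,2$, large $n$ and $M\ge n^2$,*

$$\left(\frac{M^\nu}{16n}\right)^{n-C_1\sqrt n}\le H_\nu(n,M)\le(48M^\nu)^n .$$

*In particular, $H_\nu(n,M)=M^{(\nu+o(1))n}$ if $n\to\infty$ and $\log M/\log n\to\infty$.*

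**Proof 9** *1) The upper bound.* A vertex solves a regular square system of order at most four. At most $\nu$ of its rows have entries other than $0$ and $1$, so its determinant is at most $24M^\nu$ in absolute value. Thus each vertex has a positive multiple that is an integer vector of $1$-norm at most $48M^\nu$.

Take these vectors as the rows of a matrix, let $\rho\le n$ be its rank, and keep $\rho$ independent columns. A facet contains $\rho-1$ linearly independent vertices. Their cofactors give an integer linear form that vanishes on the facet but not on $Q_\nu$, and so defines the facet up to sign. By Hadamard's inequality the cofactors are at most $(48M^\nu)^n$ in absolute value.

*2) The instance.* Put $k=\lfloor\sqrt n\rfloor$, and let $m$ be maximal with $m(k+1)+4k+12\le n$. Then $m(k-1)=n-O(\sqrt n)$ and $(m+4)(k+1)\le n$. We work in affine coordinates $(x,q)$ and with an even integer $D\ge4$, both specified in step 5.

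Pipe 2 has rungs at $x=0,D/2,D,\dots,(k+1)D$. All except the *main rungs* $D,2D,\dots,kD$ are switched off. Pipe 1 has columns $c=-2,\dots,m$ with points at

$$x=jD+1\quad(c\text{ even}),\qquad x=(j+1)D-1\quad(c\text{ odd}).$$

Here $j=0,\dots,k$ for $c\ge1$, and $j\in\{0,k\}$ for $c\le0$. Column $0$ is switched off. There are $m(k+1)+4k+12$ grid points in all. The diagonals between the columns $1,\dots,m$ are chosen in the next step.

*3) The inequality.* Put $h=0$, and put $g=0$ on columns $-2$ and $-1$. On the $j$-th edge of a column $c\ge1$ put $g=\sigma_{c,j}(x-jD)$, for $j=1,\dots,k$. Continuity means

$$\sigma_{c,j+1}=(1-D)\sigma_{c,j}\quad(c\text{ odd}),\qquad\sigma_{c,j}=(1-D)\sigma_{c,j+1}\quad(c\text{ even}).\tag{2}$$

We start with $\sigma_{1,1}=1$ and connect the columns by

$$\sigma_{c+1,k}=\sigma_{c,k}\quad(c\text{ odd}),\qquad\sigma_{c+1,1}=\sigma_{c,1}\quad(c\text{ even}).\tag{3}$$

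This determines all slopes. If we walk through the odd columns with increasing $x$ and through the even columns with decreasing $x$, each of the $m(k-1)$ inner grid points multiplies the slope by $1-D$.

The $j$-th edges of two consecutive columns span a trapezoid whose other two sides meet no main rung. Consider a diagonal from the point $x=jD-a$ on the edge of slope $\sigma$ to the point $x=jD+b$ on the edge of slope $\sigma'$. At rung $jD$ it has the value

$$g=\frac{ab}{a+b}(\sigma'-\sigma).\tag{4}$$

For the other diagonal the two slopes change roles. So we can choose in each trapezoid a diagonal for which (4) is nonpositive. Then $g\le0$ on the main rungs within all these trapezoids. Hence $s\ge0$ on the active points of $P_2$, and also on those of $P_1$ if $x=p$.

Since $\sigma_{1,1}\ne\sigma_{2,1}$, the first diagonal between columns 1 and 2 crosses rung $D$ in a point $w$ of positive slack. We apply Lemma 2(b) with this point.

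*4) The height.* Let the integer vectors $(g',h')$ define the resulting facet, with entries at most $H$ in absolute value. The triangle that contains column $-2$ meets every main rung in a segment of positive length, and $s=0$ on these segments. Let $\ell$ be the affine function that agrees with $g'$ on this triangle. Then $h'=\ell$ on all main rungs.

Consequently $g'-\ell$ vanishes wherever one of the columns $1,\dots,m$ crosses a main rung, so its slopes satisfy (2). It also vanishes at the crossings with the diagonals of the trapezoids used in (3), so by (4) its slopes satisfy (3). Therefore $g'-\ell=\gamma g$ on the columns $1,\dots,m$, for some constant $\gamma$. We have $\gamma\ne0$ because the facet misses $w$.

The points of each of these columns are equidistant, so second differences along a column annihilate $\ell$. The second difference of $g'$ at the first inner point of our walk is thus a nonzero integer. At the last inner point it is $(D-1)^{m(k-1)-1}$ times as large in absolute value. Hence

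$$H\ge\tfrac14(D-1)^{m(k-1)-1}.\tag{5}$$

*5) The data.* Put $E=2\lfloor M/(4k+4)\rfloor$. For $\nu=1$ take $x=p$, $D=E$, flows $q_c=c+2$ and $\bar q=m+2$. For $\nu=2$ put $K=\lfloor M/(m+4)\rfloor$ and take

$$x=K(p-m-4)+q,\qquad D=KE,\qquad q_c=(c+3)K+(-1)^c,\qquad\bar q=(m+4)K .$$

Every grid point then has $x\equiv q\pmod K$. So $p=m+4+(x-q)/K$ is an integer between $0$ and $m+4+(k+1)E\le M$.

In both cases all data are integers in $[0,M]$, and $D\ge M^\nu/(8n)$. Now (5) gives the claim. ∎

### 3.4 The separation problem

We now show that the linear program in the separation algorithm of [1] is as general as any other. For sparse systems the following simple grids suffice.

**Definition 10** *An instance is regular of order $m$ if*

- *pipe 2 is the ladder on $\{0,\dots,m\}\times\{0,1\}$, and*
- *pipe 1 has columns at flows $0=q_0<\dots<q_m\le1$, and column $c$ has three points: one of pressure below $0$, one of pressure $m-c$, and one of pressure above $m$.*

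Up to a change of scales, such an instance arises from the pressure loss law on a product grid with three inlet pressures. One chooses the flows so that the outlet pressures in the middle row are equidistant.

We say that a polytope $Q\subseteq\mathbb R^n$ *represents* $A\in\mathbb R^{d\times r}$ if there is an injective affine map $\iota:\mathbb R^d\to\mathbb R^n$ with

$$\iota(b)\in Q\iff Ax=b\text{ has a solution }x\in[-1,1]^r .$$

**Theorem 11** *Let $\nu\in\{1,2\}$.*

*(a) There is a constant $C_2$ with the following property. Let $A$ have entries $0,\pm1$, with $N$ nonzero entries and no zero row or column. Then $Q_\nu$ represents $A$ for every regular instance of order $m\ge C_2N$. The nonzero entries of $\iota(b)$ can be computed with an expected number of $O(N)$ arithmetic operations.*

*(b) For every $A\in\mathbb R^{d\times r}$ and $\varepsilon>0$ there is an instance with $O(dr)$ grid points for which $Q_\nu$ represents $A$. Apart from one column, it arises from two equidistant product grids by changing pressures by at most $\varepsilon$ times the mesh width. The instance and $\iota(b)$ can be computed with $O(dr)$ arithmetic operations.*

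Both parts rest on a lemma for the following situation. Pipe 2 is a ladder with $\bar q=1$, and $X$ is a set of rungs, no two of them consecutive. Pipe 1 has a column $0$ of flow zero with an edge whose pressure range contains $X$. Further, $C$ is a nonempty set of columns of positive flow whose pressure ranges contain $X$, and no two columns of $C\cup\{0\}$ are consecutive.

Let $B_c:\mathbb R^X\to\mathbb R^{\Lambda^1}$ be the linear map that sends the unit vector $e_x$ to the barycentric vector of the point of pressure $x$ on column $c$. Thus $B_c\mu=0$ means that $\langle g,\mu\rangle:=\sum_{x\in X}g(x)\mu(x)$ vanishes for every column function $g$ of $c$.

**Lemma 12** *Let $h:X\to\mathbb R$. Suppose that every $c\in C$ has a column function $g_c$ such that*

- *$g_c\le h$ on $X$, with equality exactly on a set $X_c$, and*
- *the vectors of $\ker B_c$ supported on $X_c$ are the multiples of one vector $a_c\ne0$.*

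*Put $W=\{y\in\mathbb R^X:\langle1,y\rangle=\langle p,y\rangle=\langle h,y\rangle=0\}$. Then for $\nu=1,2$ there is an injective affine map $\iota_\nu:W\to\mathbb R^n$ with*

$$\iota_\nu(y)\in Q_\nu\iff y=\sum_{c\in C}\omega_ca_c\ \text{ for some }\omega\in[-1,1]^C .$$

**Proof 13** Write $|a_c|$ for the entrywise absolute value, and put $\eta=y+\sum_c|a_c|$. We first show that the right side is equivalent to the solvability of

$$\mu_c\ge0,\qquad B_c\mu_c=B_c|a_c|\quad(c\in C),\qquad\sum_c\mu_c=\eta .\tag{6}$$

Given $\omega$, take $\mu_c=|a_c|+\omega_ca_c$. Conversely, (6) implies

$$\sum_c\langle h-g_c,\mu_c\rangle=\langle h,y\rangle+\sum_c\langle h-g_c,|a_c|\rangle=0 .$$

So $\mu_c$ is supported on $X_c$, and $\mu_c=|a_c|+\omega_ca_c$ for some $\omega_c$. Since $\langle1,a_c\rangle=0$, the vector $a_c$ has entries of both signs. Thus $\mu_c\ge0$ forces $|\omega_c|\le1$.

Next we define a vector $\lambda$, with all unspecified entries zero. For $\nu=1$ let $\lambda^1=\sum_cB_c|a_c|$, and let $\lambda^2$ equal $\eta$ at the ends $q=1$ of the rungs in $X$. For $\nu=2$ put $\kappa=\max_cq_c^{-1}$ and

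$$\lambda^1=\sum_c\Big(q_c^{-1}B_c|a_c|+(\kappa-q_c^{-1})B_0|a_c|\Big),$$

and let $\lambda^2$ equal $\eta$ at the ends $q=1$ and $(\kappa-1)\eta$ at the ends $q=0$.

In each case the entries of $\lambda^1$ and of $\lambda^2$ have the same positive sum, independent of $y$. Dividing $\lambda$ by this sum defines $\iota_\nu(y)$. It remains to show that (6) is solvable exactly if $\lambda$ is a nonnegative combination of points of $P_\nu$.

By the support of $\lambda$, each point used in such a combination lies on one rung of $X$ and on one column of $C$, or on column $0$ if $\nu=2$. Let $\mu'_c(x)$ be the total weight on column $c$ and rung $x$. Then $\mu_c=\mu'_c$ solves (6) for $\nu=1$, and $\mu_c=q_c\mu'_c$ solves it for $\nu=2$.

Conversely, let $\mu$ solve (6). For $\nu=1$, give the weight $\mu_c(x)$ to the point formed by $(x,q_c)$ in pipe 1 and $(x,1)$ in pipe 2. For $\nu=2$, give the weights $q_c^{-1}\mu_c$ to the crossings of the rungs with column $c$, and the weights $\sum_c(\kappa-q_c^{-1})\mu_c$ to the crossings with column $0$.

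In the second case, $B_0\mu_c$ depends only on $\langle1,\mu_c\rangle$ and $\langle p,\mu_c\rangle$, and these are determined by $B_c\mu_c$. So $B_0\mu_c=B_0|a_c|$. In both cases the combination therefore equals $\lambda$. ∎

We use the lemma in the next two proofs.

**Proof 14** We prove Theorem 11(a) in four steps.

*1) A normal form.* Replace a variable with $l$ occurrences by $2l$ copies $x^1,\dots,x^{2l}\in[-1,1]$, linked by the equations $x^i+x^{i+1}=0$. Replace its $i$-th occurrence by $x^{2i-1}$ if the coefficient is $+1$, and by $x^{2i}$ if it is $-1$. Multiply the original equations by $-2$. Finally append the negative of the sum of all equations.

The new right-hand side is an injective linear function of the old one. So we may assume that $d,r=O(N)$, that $\sum_ib_i=0$, and that each column of $A$ has the form $e_i-2e_{i'}+e_{i''}$, with indices that need not be distinct.

*2) A graph on integers.* Start with the nodes $0,1,\dots,d$. For the $j$-th column $e_i-2e_{i'}+e_{i''}$ choose an integer $\tau=\tau_j>d$. Add a *hub* $5\tau$ and three *ports* $2\tau,3\tau,6\tau$. Join the hub to its ports, and join these ports to $i,i',i''$ respectively. Join node $0$ to $1,\dots,d$ and to all ports.

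The sums $u+v$ over the nine edges $uv$ that belong to $j$ are

$$2\tau<2\tau+i<3\tau<3\tau+i'<6\tau<6\tau+i''<7\tau<8\tau<11\tau .$$

We want all nodes to be distinct and all edge sums to be distinct. Earlier choices exclude at most $(4^2+9^2)r=97r$ values of $\tau_j$. So a random integer in $(d,d+200r]$ is admissible with probability at least $\frac12$, and all nodes are $O(N)$.

*3) Applying the lemma.* Give node $v$ the rungs $4v$ and $4v+2$, and let $X$ be the set of these rungs. Give edge $uv$ the column $c$ with middle pressure $t=2u+2v+1$. These pressures are distinct and odd. For $m\ge C_2N$ we are therefore in the situation of Lemma 12.

Put $h(p)=p^2$ and $\ell_v(p)=p^2-(p-4v)(p-4v-2)$. The lines $\ell_u$ and $\ell_v$ cross at $t$, so $g_c=\max(\ell_u,\ell_v)$ is a column function. It satisfies $g_c\le h$ on $X$, with equality exactly at the four rungs of $u$ and $v$. Two of these rungs lie on each side of $t$, so the vectors of $\ker B_c$ supported on them form a line.

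To describe this line, put $\beta_u=e_{4u+2}-e_{4u}$ and

$$\alpha_{uv}=e_{4u}+(v-u+\tfrac12)\beta_u .$$

Then $\langle\ell,\alpha_{uv}\rangle=\ell(t)$ for every affine function $\ell$, so the line is spanned by $\alpha_{uv}-\alpha_{vu}$. We take $a_c=\rho_{uv}(\alpha_{uv}-\alpha_{vu})$, where $\rho_{uv}=1/(uv)$ for the edges $\{2\tau_j,5\tau_j\}$ and $\rho_{uv}=3r$ for all other edges.

Let $f_i=b_i/i$ for $1\le i\le d$, let $f_0=-\sum_{i=1}^df_i$, and let $f_u=0$ otherwise. The vector $y=\sum_uf_u\beta_u$ depends injectively on $b$. It lies in $W$, because

$$\langle1,y\rangle=0,\qquad\langle p,y\rangle=2\sum_uf_u=0,\qquad\langle h,y\rangle=16\sum_ib_i=0 .$$

We compare the coefficients of $e_{4u}$ and $\beta_u$. By Lemma 12, $\iota_\nu(y)\in Q_\nu$ holds exactly if there are numbers $\omega_{uv}=-\omega_{vu}$ on the edges with $|\omega_{uv}|\le\rho_{uv}$ and

$$\sum_v\omega_{uv}=0,\qquad\sum_vv\,\omega_{uv}=f_u\qquad\text{for all nodes }u.\tag{7}$$

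*4) Solving (7).* By antisymmetry, $\sum_{u,v}\omega_{uv}=\sum_{u,v}(u+v)\omega_{uv}=0$. So the equations at node $0$ follow from the others. At a neighbour $u$ of $0$, the first equation only defines $\omega_{u0}$, which does not occur in the second.

In the variables $\varphi_{uv}=uv\,\omega_{uv}$, the remaining equations are

$$\sum_v\varphi_{uv}=uf_u\quad(u\ne0),\qquad\sum_v\varphi_{uv}/v=0\quad(u\text{ a hub}).$$

The two equations at hub $j$ say that the values of $\varphi$ from its three ports to the hub are $x_j(1,-2,1)$ for some number $x_j$. The equations at the ports say that the values from $i,i',i''$ to these ports are the same. The equations at $1,\dots,d$ then read $Ax=b$.

The bound on the edge $\{2\tau_j,5\tau_j\}$ reads $|x_j|\le1$. These bounds imply $|\omega_{uv}|\le1$ for $u,v\ne0$, and hence $|\omega_{u0}|\le3r$. So all other bounds are redundant.

Each $a_c$ has four nonzero entries, which gives the operation count. ∎

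**Proof 15** We prove Theorem 11(b). Introduce a variable $x_0\in[-1,1]$ and the equation $K(rx_0+\sum_{j=1}^rx_j)=0$, which does not restrict $x_1,\dots,x_r$. Add this equation to all others. For $K=(1+\max|A_{ij}|)(1+1/\varepsilon)$, the new matrix is positive. We call it $A\in\mathbb R^{d\times r}$ again. The numbers

$$t_{ij}=i+\frac{A_{ij}}{A_{ij}+A_{i+1,j}}\qquad(1\le i<d,\ 1\le j\le r)$$

then differ from $i+\frac12$ by at most $\varepsilon$.

Pipe 2 has rungs at the multiples of $\frac14$ in $[\frac12,d+\frac12]$, and we put $X=\{\frac12,1,2,\dots,d,d+\frac12\}$. Pipe 1 has columns $c=0,\dots,2r$ at the flows $c/(2r)$. Column $0$ is a single edge from $\frac12$ to $d+\frac12$. The other columns have the pressures $\frac12,\frac32,\dots,d+\frac12$, except that in column $2j$ each inner point $i+\frac12$ is moved to $t_{ij}$. We apply Lemma 12 with $C=\{2,4,\dots,2r\}$ and $h=g_c=0$.

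For $\mu\in W$, the function $\psi(t)=\sum_{x\in X}\mu(x)(t-x)_+$ is piecewise linear with breakpoints in $X$, and it vanishes outside $(\frac12,d+\frac12)$. Every such function arises from exactly one $\mu\in W$, namely its vector of slope jumps. Hence

$$\Psi(\mu)=\big((-1)^i\psi(i)\big)_{i=1}^d$$

is a linear bijection from $W$ to $\mathbb R^d$, and $\Psi^{-1}$ can be evaluated with $O(d)$ operations.

The column functions of column $2j$ are spanned by $1$, $p$ and the functions $(t_{ij}-p)_+$. So $B_{2j}\mu=0$ means that $\mu\in W$ and $\psi(t_{ij})=0$ for $1\le i<d$. By the choice of $t_{ij}$, the latter condition is

$$A_{i+1,j}\,\psi(i)+A_{ij}\,\psi(i+1)=0\qquad(1\le i<d).$$

It says that $\Psi(\mu)$ is a multiple of the $j$-th column $A_j$ of $A$. We may thus take $a_{2j}=\Psi^{-1}(A_j)$ and $\iota(b)=\iota_\nu(\Psi^{-1}b)$. Each $B_c|a_c|$ and each $B_0|a_c|$ costs $O(d)$ operations. ∎

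Whether linear programming admits a strongly polynomial algorithm is the question known as Smale's ninth problem [12]. Two pipes capture it completely.

**Corollary 16** *Let $\nu\in\{1,2\}$. A strongly polynomial algorithm that decides $\bar\lambda\in Q_\nu$, for a given rational instance and a given rational point $\bar\lambda$, exists if and only if there is one that decides the solvability of rational systems $Ax=b$, $x\ge0$.*

**Proof 17** The vertices of $Q_\nu$ are found from $O(n^2)$ systems of constant size. Writing $\bar\lambda$ as a convex combination of them is a system of the stated form.

Conversely, scale $A$ and $b$ to integers. By Cramer's rule, a solvable system has a solution with entries at most $U=\prod_i(1+|b_i|+\sum_j|A_{ij}|)$. Substitute $x=\frac U2(x'+\mathbb 1)$ with $x'\in[-1,1]^r$, and apply Theorem 11(b) with $\varepsilon=\frac14$. All numbers in this construction have polynomial encoding length. ∎

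## 4 A Numerical Example

Large coefficients appear long before the asymptotic range.

**Example 18** Take steps 2 to 4 of Proof 9 with $x=p$, $q_c=c+2$, $D=10$, $k=3$ and $m=4$. The instance has 40 grid points and integer pressures between 0 and 40. The main rungs are 10, 20 and 30, and $g$ takes the following values.

| column | pressures | values of $g$ |
|---|---|---|
| 1 | 9, 19, 29, 39 | $-1,\ 9,\ -9^2,\ 9^3$ |
| 2 | 1, 11, 21, 31 | $-9^5,\ 9^4,\ -9^3,\ 9^2$ |
| 3 | 9, 19, 29, 39 | $-9^4,\ 9^5,\ -9^6,\ 9^7$ |
| 4 | 1, 11, 21, 31 | $-9^9,\ 9^8,\ -9^7,\ 9^6$ |

The second difference is $-100$ at pressure 19 in column 1, and $-100\cdot9^7$ at pressure 11 in column 4. By (5), both $Q_1$ and $Q_2$ have a facet of height at least $9^7/4>10^6$. With $m=19$ we obtain 100 grid points, the same range of pressures, and a facet of height at least $9^{37}/4>10^{34}$.

## 5 Conclusions

For two pipes, the vertex formulation of Martin and Möller has optimal worst-case size up to a constant factor. Without the flow equation this holds for every nontrivial instance with bounded degrees and distinct pressures. An exact separation routine for all instances must be able to decide arbitrary linear systems. The number of facets and, for large data, their coefficients reach the general upper bounds up to lower-order terms in the exponent.

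The examples are constructed and mostly use elongated triangles. They do not exclude better bounds for special grids, or small families of cuts that work well in practice. Sharp bounds for nodes with three or more segments are not addressed here.
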